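# The Price of Reusing Internal Test Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative testing (Kim et al., 2025) allows one dataset to both train and certify a safety classifier, provided the dataset is $\zeta$-informative. We ask how much more data this takes than conservative testing on held-out data. We prove that **on every compact metric space, if $N$ held-out samples suffice for each fixed Lipschitz classifier, then $O(N\log^2N)$ samples and four times the margin suffice for all classifiers at once**. The constant is absolute, and no dimension, doubling or density assumption is made. The proof has three components: (1) an isoperimetric formula for $N$, (2) a Gaussian inequality for hypergraph cuts, and (3) a reduction from metric spaces to hypergraphs. **Both the squared logarithm and the factor four are optimal.** No constant enlargement of the margin improves the logarithm, and a factor below four can force order $N^{3/2}$ samples. The result also gives two-sided sample complexity bounds in the $\infty$-Wasserstein distance for every compactly supported distribution.

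## 1 Introduction

A safety classifier is normally certified on data that it has never seen. Kim et al. (2025) instead train on their internal test data, and compensate by counting every sample near a class as a possible member of it. They prove that this is sound when the data are $\zeta$-informative, and that samples from a distribution with connected support eventually become so. They give no rate for this. Their scaling law concerns $\zeta$-coverage, a weaker property that does not imply soundness.

What does the reuse cost? A held-out test has to be right about one set, chosen in advance. A reused test has to be right about every set that training could produce. One would expect the gap to reflect the complexity of the class of Lipschitz functions, which depends heavily on the domain. We show that **the gap has a sharp, domain-agnostic bound**.

We first identify the held-out sample size with an isoperimetric quantity, the **bottleneck number** (Section 3.1). We then show that the same quantity controls reuse (Section 3.2). The main tool is a **Gaussian cut inequality** (Section 3.3), a version of the Leighton–Shor matching bound that needs isoperimetry and no other geometry. A **scaling law** for informativeness follows (Section 4).

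Could a better argument lower the price? Two families of graphs show that it cannot (Section 5). Proofs are in Appendices A–D, and earlier work is discussed in Appendix E.

## 2 Preliminary

### 2.1 Conservative Testing

Let $(\Omega,\rho)$ be a compact metric space and $P$ a Borel probability measure with full support. In the application, $P$ is the law of the measurement given one environment state. Let $P_n$ be the empirical measure of independent samples $X_1,\dots,X_n$. We write $B(x,\zeta)$ for the closed ball and $A^\zeta=\{x:\rho(x,A)\le\zeta\}$. Kim et al. use open balls, which changes only the endpoint of the admissible radii.

Consider a 1-Lipschitz logit $f$ with class $A=\{f\ge0\}$. Conservative testing reports $P_n(f\ge-\zeta)$ as an upper bound for $P(A)$, and lower bounds come from $-f$. The reported value is at least $P_n(A^\zeta)$, with equality for $f=-\rho(\cdot,A)$. We therefore call the test at margin $\zeta$ *valid for* a closed set $A$ if

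$$P(A)\le P_n(A^\zeta).\tag{1}$$

The sample is *$\zeta$-informative* if $P(\bigcup_{i\in I}B(X_i,\zeta))\ge|I|/n$ for every index set $I$. This is equivalent to (1) for all closed $A$. In one direction, take $I=\{i:X_i\notin A^\zeta\}$. In the other, apply (1) to closed sets disjoint from the union and use inner regularity. By Strassen's theorem (1965), it is also equivalent to $W_\infty(P_n,P)\le\zeta$.

### 2.2 Problem Setup & Notations

We compare two sample sizes, either of which may be infinite.

- The **held-out size** $N_{ho}(\zeta)$ is the least $n_0\ge1$ such that, for all $n\ge n_0$ and each closed $A$, (1) holds with probability at least $0.9$.
- The **reuse size** $N_{re}(\zeta)$ is the least $n_0\ge1$ such that, for all $n\ge n_0$, the sample is $\zeta$-informative with probability at least $0.9$.

Clearly $N_{ho}(\zeta)\le N_{re}(\zeta)$. Throughout, $c$ and $C$ are positive constants that may change between lines. They are absolute unless they carry a subscript.

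## 3 Main Result: Dealing with Data Reuse

### 3.1 Bottleneck Number

Nonempty Borel sets $A,D$ form a *$\zeta$-separated pair* if $\rho(x,y)>\zeta$ for all $x\in A$ and $y\in D$. Their *gap* is $\gamma=1-P(A)-P(D)$. The bottleneck number is

$$H(\zeta)=\max\left\{1,\ \sup_{(A,D)}\frac{\min\{P(A),P(D)\}+\gamma}{\gamma^2}\right\},\tag{2}$$

where the supremum is over $\zeta$-separated pairs, and the ratio is infinite if $\gamma=0$. Proposition 1 shows that $N_{ho}(\zeta)\asymp H(\zeta)$.

### 3.2 From One Classifier to All

Theorem 2 shows that the sample is $4\zeta$-informative with probability at least $1-\delta$ once

$$n\ge C\,H(\zeta)\left(\log^2(2H(\zeta))+\log(1/\delta)\right).$$

This answers our question:

$$\boxed{\,N_{re}(4\zeta)\le C\,N_{ho}(\zeta)\,\log^2\!\big(2N_{ho}(\zeta)\big).\,}\tag{3}$$

Training may use the data in any way, as long as the final classifier obeys the Lipschitz bound.

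### 3.3 Gaussian Cut Inequality

The bottleneck number says that a set of mass $a\le1/2$ has a boundary of mass at least about $\sqrt{a/H}$. Its empirical mass fluctuates by about $\sqrt{a/n}$. So for $n\gg H$, each boundary absorbs the fluctuation of its own set with high probability.

The difficulty is that the number of relevant sets can be exponential in $H$. Theorem 1 shows that taking the maximum over all of them increases the ratio of fluctuation to boundary by only $O(\log H)$. Its proof writes the expected maximum as the trace of a matrix and bounds the singular values by isoperimetry.

## 4 Scaling Law

Proposition 1 and Theorem 2 give, for every space,

$$c\,H(\zeta)\le N_{re}(\zeta)\le C\,H(\zeta/4)\log^2(2H(\zeta/4)).$$

Thus **$N_{re}(\zeta)=\zeta^{-\theta+o(1)}$ as $\zeta\to0$ if and only if $H(\zeta)=\zeta^{-\theta+o(1)}$.**

For example, take two conditions used by Kim et al.: $\Omega$ is connected, and small open balls of radius $r$ have mass at least $\kappa r^d$. Given a separated pair, connectedness supplies a point at distance $\zeta/2$ from $A$. The open ball of radius $\zeta/2$ around it misses both $A$ and $D$. Hence $H(\zeta)\le\kappa^{-2}(2/\zeta)^{2d}$ for small $\zeta$, and the exponent is at most $2d$.

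The uniform measure on $[-1,0]^d\cup[0,1]^d$ attains this exponent, since deleting $B(0,\zeta)$ leaves a separated pair with gap of order $\zeta^d$. Kim et al. obtained the exponent $2d$ for coverage, where the usual net argument gives $d$. For informativeness, $2d$ is the true worst case.

## 5 Examples

The table gives the worst-case size of $N_{re}(K\zeta)$ in terms of $N=N_{ho}(\zeta)$, for fixed $K$. All lower bounds are witnessed by finite graphs.

| Margin factor | Worst-case reuse size | Proof |
|---|---|---|
| $1\le K<2$ | not bounded in terms of $N$ | Theorem 4 |
| $2\le K<3$ | $\Omega(N^2)$ | Theorem 4 |
| $3\le K<4$ | $\Omega(N^{3/2})$ | Theorem 4 |
| $K\ge4$ | $\Theta(N\log^2N)$ | Theorems 2 and 3 |

In the **diamond graphs** of Theorem 3, a classifier gains a constant number of standard deviations at each of about $\log N$ scales without lengthening its boundary. In the **expander clouds** of Theorem 4, the classifier gives up a negligible set of points, and this puts the samples of other clouds just out of reach.

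## 6 Conclusion

Reusing internal test data costs at most a factor of four in the margin and a squared logarithm in the sample size, and neither can be reduced in general.

The comparison is with the hardest fixed classifier, and a particular classifier may need far fewer held-out samples. The theorem also does not remove the curse of dimensionality, because $H$ is at least the reciprocal of the smallest ball mass. It shows that this cost is already present in the held-out test. For $2\le K<4$ we prove only lower bounds, and we do not know whether their exponents are exact.

# Appendix

## A Conservative Testing with Held-Out Data

Applying (2) to $\{x\}$ and $\Omega\setminus B(x,\zeta)$, when the latter is nonempty, gives

$$P(B(x,\zeta))\ge1/H(\zeta)\quad\text{for every }x.\tag{4}$$

**Proposition 1.** $cH(\zeta)\le N_{ho}(\zeta)\le11H(\zeta)$.

*Proof.* **Part 1: Upper bound.** Let $A$ be closed. We may assume that $A$ and $D=\Omega\setminus A^\zeta$ are nonempty, so that they form a separated pair. The variance of $P_n(A^\zeta)$ is $(P(A)+\gamma)P(D)/n\le H\gamma^2/n$. Failure of (1) requires a deviation larger than $\gamma$, which by Chebyshev's inequality has probability at most $H/n$.

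**Part 2: Lower bound.** By inner regularity, compact pairs suffice in (2). Such a pair is at distance greater than $\zeta$, so we can replace both sets by small closed neighborhoods. This does not decrease the ratio. By full support and symmetry, we may then assume $0<P(A)\le P(D)$.

Put $p=P(A)+\gamma$. We must show $N_{ho}\ge cp/\gamma^2$. Since $A^\zeta$ misses $D$, the failure probability for $A$ is at least $\Pr[\mathrm{Bin}(n,p)<n(p-\gamma)]$. If $\gamma=0$, this tends to $1/2$ and $N_{ho}=\infty$. If $\gamma\ge0.1$, the ratio is at most $100$. Otherwise $p\le0.55$. Fix a large absolute constant $L$.

If $p\le L\gamma$, take $n=\lfloor1/p\rfloor\ge p/(2L^2\gamma^2)$. The binomial variable vanishes with probability at least $(1-p)^{1/p}>0.2$.

If $p>L\gamma$, take $n=\lfloor p/(4\gamma^2)\rfloor\ge p/(8\gamma^2)$. Then $np\ge L^2/8$, and $n\gamma$ is less than $3/4$ of a standard deviation. The Berry–Esseen theorem gives failure probability at least $0.22-C/L>0.1$. ∎

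## B Gaussian Cut Inequality

Let $q$ be a probability vector on a finite set $Z$, with smallest positive entry $q_{\min}$. Add a ground vertex $*\notin Z$. Consider a finite family of *links* $e\subset Z\cup\{*\}$, with repetitions allowed. Each link has a weight $c_e\ge0$ and an *owner* $o(e)\in e\cap Z$. A set $S\subset Z$ *splits* $e$ if $e$ meets $S$ and $e\not\subset S$. Define

$$\beta(S)=\sum_{o(e)\in S,\ e\not\subset S}c_e,\qquad\omega(S)=\sum_{S\text{ splits }e}c_e,\qquad\Lambda=\sum_ec_e.$$

Note that $\omega\ge\beta$.

**Condition 1.** $\beta(S)\ge\sqrt{q(S)}$ for every $S\subset Z$.

**Proposition 2.** Assume Condition 1. Let $\Phi:Z\cup\{*\}\to\mathbb R^k$ satisfy $\Phi(*)=0$ and $\Sigma:=\sum_zq_z\Phi(z)\Phi(z)^\top\succeq\sigma^2I_k$. Then

$$k\sigma\le324\sum_ec_e\operatorname{diam}\Phi(e).$$

*Proof.* We may assume $\sigma>0$. Replacing $\Phi$ by $\Sigma^{-1/2}\Phi$ multiplies diameters by at most $1/\sigma$, so it suffices to treat $\Sigma=I_k$ and $\sigma=1$. Define measures on $\mathbb R^k$ by

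$$\mu=\sum_zq_z\delta_{\Phi(z)},\qquad\nu=\sum_ec_e\operatorname{diam}\Phi(e)\,\delta_{\Phi(o(e))}.$$

For $f\ge0$ with $f(*)=0$, Minkowski's inequality and Condition 1 give

$$\|f\|_{L^2(q)}\le\int_0^\infty\!\sqrt{q(f>t)}\,dt\le\int_0^\infty\!\beta(\{f>t\})\,dt=\sum_ec_e\Big(f(o(e))-\min_ef\Big).$$

Write $U(u,r)$ for the open Euclidean ball. Taking $f=(r-|\Phi-u|)_+$ with $0<r\le|u|$ yields

$$\frac r2\sqrt{\mu(U(u,r/2))}\le\nu(U(u,r)).\tag{5}$$

Fix an atom $u\ne0$ of $\mu$. Put $r_j=6^{-j}|u|/2$ and $m_j=|u|^2\mu(U(u,r_j))$. Every $v\in U(u,r_0)$ has $\langle v,u/|u|\rangle\ge|u|/2$, so $\Sigma=I_k$ implies $m_0\le4$. Since $u$ is an atom, $\inf_jm_j>0$. Hence some $j\ge0$ satisfies

$$m_j\le4\cdot36^{-j},\qquad m_{j+1}>4\cdot36^{-j-1}.$$

Applying (5) with $r=r_j/3$ gives $\nu(U(u,r_j/3))\ge36^{-j-1}\ge m_j/144$. Therefore

$$\int_{U(u,r_j)}|v|^2\,d\mu(v)\le\frac94m_j\le324\,\nu(U(u,r_j/3)).\tag{6}$$

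We have chosen one ball $U(u,r_j/3)$ for each nonzero atom. By the finite Vitali lemma, some disjoint subfamily has triples that cover all these atoms. Summing (6) over that subfamily gives $k=\int|v|^2d\mu\le324\,\nu(\mathbb R^k)$. ∎

**Theorem 1.** Under Condition 1, independent standard normal variables $g_z$ satisfy

$$\mathbb E\max_{S:\,q(S)>0}\frac{\big|\sum_{z\in S}\sqrt{q_z}\,g_z\big|}{\omega(S)}\le C\log\frac{2\Lambda}{q_{\min}}.$$

*Proof.* **Step 1: The maximum as a trace.** Let $Z_+=\{z:q_z>0\}$, $r=|Z_+|$ and $g=(g_z)_{z\in Z_+}$. Choose a maximizer $S=S(g)$, breaking ties in a fixed order. Put $F=\pm\mathbf 1_S/\omega(S)$, with the sign chosen so that the maximum equals $\sum_z\sqrt{q_z}g_zF(z)$. Define the deterministic vectors

$$\Psi(z)=\mathbb E[F(z)g]\in\mathbb R^{Z_+},\qquad z\in Z\cup\{*\}.$$

Then $\Psi(*)=0$. Let $Q$ be the $r\times r$ matrix with rows $\sqrt{q_z}\Psi(z)$, $z\in Z_+$, and let $\sigma_1\ge\dots\ge\sigma_r$ be its singular values. The expected maximum equals $\operatorname{tr}Q\le\sum_i\sigma_i$.

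**Step 2: Dyadic blocks.** Put $J=\lfloor\log_2(r+1)\rfloor$. For $0\le j<J$, let $\Pi_j$ be the orthogonal projection onto the span of the right singular vectors with indices $2^j,\dots,2^{j+1}-1$. Since $Q^\top Q=\sum_zq_z\Psi(z)\Psi(z)^\top$, Proposition 2 applies to $\Pi_j\Psi$ with $k=2^j$ and $\sigma=\sigma_{2^{j+1}-1}$. The index ranges $[2^{j+1}-1,\,2^{j+2}-2]$ cover $1,\dots,r$, so

$$\sum_i\sigma_i\le\sum_{j<J}2^{j+1}\sigma_{2^{j+1}-1}\le648\sum_ec_e\sum_{j<J}\operatorname{diam}\Pi_j\Psi(e).\tag{7}$$

**Step 3: Summing the blocks.** Put $Y_e=\mathbf 1\{S\text{ splits }e\}/\omega(S)$. Then $\sum_ec_eY_e=1$ and $Y_e\le q_{\min}^{-1/2}$. Also $|F(z)-F(z')|\le Y_e$ for $z,z'\in e$.

Fix $e$. For each $j$, there are $z,z'\in e$ and a deterministic unit vector $u_j$ in the range of $\Pi_j$ such that

$$\operatorname{diam}\Pi_j\Psi(e)=\mathbb E\big[(F(z)-F(z'))\langle u_j,g\rangle\big]\le\mathbb E\big[Y_e|\langle u_j,g\rangle|\big].$$

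The $u_j$ are orthonormal, so $\tau_e=\sum_j|\langle u_j,g\rangle|$ satisfies $\mathbb E\exp(\tau_e)\le4^J\le4q_{\min}^{-2}$. For any $t$ we have $\tau_e\le t+\exp(\tau_e-t)$. Hence the double sum in (7) is at most

$$\sum_ec_e\mathbb E[Y_e\tau_e]\le t+4\Lambda q_{\min}^{-5/2}\exp(-t).$$

Take $t=\log(4\Lambda q_{\min}^{-5/2})$, and note that $\Lambda\ge\beta(Z)\ge1$. ∎

## C Conservative Testing with Reused Data

We use Talagrand's inequality in the following form (Bousquet, 2002). Let $\Delta$ be the largest absolute empirical mean over a finite class of centered functions, each bounded by $L$ in absolute value and with variance at most $v$. Then, with probability at least $1-e^{-t}$,

$$\Delta\le2\mathbb E\Delta+C\sqrt{vt/n}+CLt/n.\tag{8}$$

**Theorem 2.** Let $H=H(\zeta)<\infty$ and $0<\delta<1$. If $n\ge CH(\log^2(2H)+\log(1/\delta))$, then the sample is $4\zeta$-informative with probability at least $1-\delta$.

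*Proof.* Rescale so that $\zeta=1$, and write $B(x)=B(x,1)$.

**Step 1: Cells and labels.** While some ball $B(z)$ has uncovered mass at least $1/(2H)$, select it and call its uncovered part the *cell* $V_z$. By (4), this gives a nonempty set $Z_0$ of at most $2H$ centers. Let $R$ be the uncovered remainder. For every $x$,

$$P(B(x)\cap R)<\frac1{2H}<P(B(x)\setminus R).$$

Give each point $x$ a label $\ell\in Z_0$. If $x\in V_z$, set $\ell=z$. If $x\in R$, draw a point from $P$ conditioned on $B(x)\setminus R$, and use the center of its cell. In both cases $\rho(x,\ell)\le2$. We label the samples independently and also write $P,P_n$ for the laws of labeled points. Let $q,q_n$ be the true and empirical laws of the label. By Fubini's theorem,

$$P(V_z)\le q_z\le P(V_z)+2H\int_{V_z}P(B(y)\cap R)\,dP(y)\le2P(V_z).\tag{9}$$

Put $m=\lceil12H\log(4H)\rceil$. There is a deterministic set $Z_1\subset\Omega\setminus R$ of at most $m$ points such that

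$$P(R')\le\frac1{4H},\qquad|Z_1\cap V_z|\le2mP(V_z)\ \text{ for all }z\in Z_0,\tag{10}$$

where $R'=\{x:\rho(x,Z_1)>1\}$. To find it, draw $m$ points from $P$ and discard those in $R$. Then $\mathbb EP(R')\le e^{-m/(2H)}\le(4H)^{-6}$, so the first requirement fails with probability at most $4^{-5}$. By Chernoff's bound, the second fails with probability at most $2He^{-m/(6H)}\le1/8$.

Set $Z=Z_0\cup Z_1$, so that $|Z|\le2m$, and extend $q$ by zero.

**Step 2: Isoperimetry of the links.** Associate to $x$ the link $e_x=Z\cap B(x,2)$, which contains every possible label of $x$. Its owner $o(x)$ is $z$ if $x\in V_z$, and a nearest point of $Z$ if $x\in R$. Thus $o(x)\in e_x$, and $\rho(x,o(x))\le1$ outside $R'$. For $S\subset Z$, define

$$b(S)=P(o(x)\in S,\ e_x\not\subset S),\qquad w(S)=P(S\text{ splits }e_x).$$

We claim that whenever $0<q(S)<1$,

$$w(S)\ge b(S)\ge\sqrt{\frac{\min\{q(S),1-q(S)\}}{8H}}\ge\frac1{4H}.\tag{11}$$

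Only the middle inequality needs proof. Let $U=o^{-1}(S)$ and $v=\min\{P(U),1-P(U)\}$. Both $U$ and its complement contain a cell, so $v\ge1/(2H)$. By (9), $v\ge\frac12\min\{q(S),1-q(S)\}$. It therefore suffices to prove $b(S)\ge\frac12\sqrt{v/H}$.

Put $A=\{x\in U:e_x\subset S\}$ and $D=\Omega\setminus(U\cup R')$. By (10), $D$ is nonempty. If $A$ is empty, then $b(S)\ge v\ge\sqrt{v/(2H)}$.

Otherwise $(A,D)$ is a separated pair. Indeed, if $x\in A$ and $y\in D$ had $\rho(x,y)\le1$, then $o(y)\in e_x\subset S$, contradicting $y\notin U$. The gap is at most $b(S)+1/(4H)$. The numerator in (2) equals $\min\{1-P(D),1-P(A)\}\ge v$. Hence

$$b(S)\ge\sqrt{v/H}-\frac1{4H}\ge\frac12\sqrt{v/H}.$$

**Step 3: Fluctuations of the labels.** We show that, with probability at least $1-\delta/2$,

$$|q_n(S)-q(S)|\le w(S)/2\quad\text{for all }S\subset Z.\tag{12}$$

Both sides are invariant under complementation, and the left side vanishes if $q(S)=0$. So it suffices to bound $\Delta=\max|q_n(S)-q(S)|/w(S)$, where maxima over $S$ in this step are restricted to $0<q(S)\le1/2$.

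Give each possible pair $(e_x,o(x))$ a weight equal to $\sqrt{8H}$ times its probability. Add links $\{z,*\}$ with owner $z$ and weight $\sqrt2q_z$. Condition 1 follows from (11) when $q(S)\le1/2$, and from the added links when $q(S)>1/2$. In the former case,

$$\omega(S)=\sqrt{8H}\,w(S)+\sqrt2\,q(S)\le2\sqrt{8H}\,w(S).$$

Since $\Lambda=\sqrt{8H}+\sqrt2$ and $q_{\min}\ge1/(2H)$, Theorem 1 gives

$$\Gamma:=\mathbb E\max_S\frac{|\sum_{z\in S}\sqrt{q_z}\,g_z|}{w(S)}\le C\sqrt H\log(2H).$$

Now symmetrize with Gaussian multipliers. Given the labels, the multipliers with label $z$ sum to a normal variable of variance $nq_n(z)$. The contraction principle yields

$$\mathbb E\Delta\le\sqrt{\frac{2\pi}n}\ \Gamma\ \mathbb E\max_{z\in Z_0}\sqrt{q_n(z)/q_z}.$$

The last expectation is at most $C$, because $\Pr[\max_zq_n(z)/q_z>1+s]\le2He^{-sn/(6H)}$ for $s\ge1$. By (11), the functions $(\mathbf 1_S-q(S))/w(S)$ have variance at most $8H$ and are bounded by $4H$. Then (8) and the assumption on $n$ give (12).

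**Step 4: Counting cuts.** Given a partition of $Z$ into $k\ge2$ parts, call $x$ *crossing* if $e_x$ meets at least two parts. We claim that the crossing points have mass at least $k/(8m)$.

Suppose that $k_0$ parts meet $Z_0$. The events defining $b(S)$ are disjoint for different parts $S$. So by (11), the crossing mass is at least $(k_0-1)/(4H)\ge(k_0-1)/(2m)$.

Next, choose one point from each remaining part. Each chosen point lies in $Z_1$, and hence in a cell $V_z$. For every $x\in V_z$, the link $e_x$ contains both that point and $z$, so the whole cell is crossing. By (10), these cells have total mass at least $(k-k_0)/(2m)$. Averaging the two bounds gives $(k-1)/(4m)\ge k/(8m)$.

For $k=2$, either (11) applies or a whole cell is crossing. Thus

$$w(S)\ge1/(4H)\quad\text{whenever }\emptyset\ne S\ne Z.\tag{13}$$

We now use Karger's contraction argument. Fix an integer $a\ge1$ and start with the partition into singletons. While there are $k>a$ parts, draw $x$ from $P$ conditioned on crossing, and merge the parts that meet $e_x$.

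Let $w(S)\le a/(8m)$. If $S$ is a union of the current parts, it stops being one only if it splits $e_x$. This has probability at most $a/k$. Each value of $k$ occurs at most once, so $S$ is a union of final parts with probability at least $\prod_{k=a+1}^{|Z|}(1-a/k)\ge|Z|^{-a}$. The final partition has at most $2^a$ unions. Therefore

$$\#\{S:w(S)\le a/(8m)\}\le(4m)^a.\tag{14}$$

**Step 5: Fluctuations of the boundaries.** Let $O_S$ be the event that $S$ splits $e_x$ and $\ell\notin S$. We show that, with probability at least $1-\delta/2$,

$$P_n(O_S)\ge P(O_S)-w(S)/2\quad\text{for all }S\subset Z.\tag{15}$$

This is trivial for $S=\emptyset$ and $S=Z$. For any other $S$, we have $P(O_S)\le w(S)$, so Chernoff's bound gives failure probability at most $e^{-nw(S)/8}$. Group the sets by $a=\lceil8mw(S)\rceil$. By (13), $a\ge2$, and so $w(S)\ge a/(16m)$. Apply (13) to half of the exponent and this bound to the other half. With (14), the total failure probability is at most

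$$e^{-n/(64H)}\sum_{a\ge2}(4m)^ae^{-na/(256m)}.$$

The sum is at most $1$ when $n\ge256m\log(8m)$. Since $m\log(8m)\le CH\log^2(2H)$, (15) follows.

**Step 6: Informativeness.** Suppose that (12) and (15) hold. Given a nonempty closed set $A$, put $S=Z\cap A^2$. If $x\in A$, then $e_x\subset S$. If $e_x$ meets $S$, then $x\in A^4$. Since $\ell\in e_x$, we have two disjoint decompositions:

$$\{e_x\cap S\ne\emptyset\}=\{\ell\in S\}\sqcup O_S=\{e_x\subset S\}\sqcup\{S\text{ splits }e_x\}.$$

Consequently,

$$P_n(A^4)\ge q_n(S)+P_n(O_S)\ge q(S)+P(O_S)-w(S)=P(e_x\subset S)\ge P(A).\qquad∎$$

## D Construction of the Examples

Each space below is a connected finite graph with the shortest-path metric, and $\zeta=1$. We specify vertex masses $\mu$ with total $M$ and set $P=\mu/M$. For a separated pair, write $t=\mu(\Omega\setminus(A\cup D))$. To prove $H(1)\le CM$, it suffices to show

$$\min\{\mu(A),\mu(D)\}+t\le Ct^2.\tag{16}$$

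We also use a standard estimate. If $X$ is Poisson, or binomial with success probability at most $1/2$, and $\lambda=\mathbb EX\ge1$, then $\mathbb E(\lambda-X)_+\ge c\sqrt\lambda$. This follows from Hölder's inequality and the second and fourth central moments.

### D.1 Diamond graphs

**Theorem 3.** For every $K\ge1$, there are spaces with arbitrarily large finite $N=N_{ho}(1)$ and $N_{re}(K)\ge c_KN\log^2N$.

*Proof.* By increasing $K$, assume that it is an integer and $K\ge3$. Let $G_0$ be a path with two terminals and $K$ interior vertices of mass $1$. For $j\ge1$, the graph $G_j$ has two terminals and four *middle vertices* of mass $16^j$. Each middle vertex is joined to each terminal by a separate copy of $G_{j-1}$.

By induction, the terminals of $G_j$ are joined by $4^j$ edge-disjoint paths, and its other vertices have total mass at most $K8^j+8\cdot16^j$. Take $\Omega=G_h$ with $2^h\ge K$, and give each terminal mass $16^h$. Then $16^h\le M\le11\cdot16^h$.

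**Part 1: Held-out size.** Write $\partial S$ for the edge boundary. Every set $S$ of nonterminal vertices of $G_j$ satisfies

$$\mu(S)\le16(K+8)|\partial S|^2.\tag{17}$$

This is clear for $j=0$. If $S$ contains one of the four middle vertices, then $|\partial S|\ge4^{j-1}$, and (17) follows from the bound on the total mass. Otherwise $S$ is divided among the interiors of the eight copies of $G_{j-1}$. These pieces have disjoint edge boundaries, so (17) follows by induction.

Let $(A,D)$ be separated. Then $t\ge1$. Every vertex has degree at most twice its mass, so $|\partial A|\le2t$. If $A$ contains exactly one terminal, then $2t\ge4^h$ and $M\le44t^2$. Otherwise (17) applies to $A$ or to its complement. This proves (16) with a constant $C_K$. Some unit ball has mass $3$, so (4) and Proposition 1 give $N\asymp_KM$.

**Part 2: Reuse size.** Let $n\ge M$. Take the first $n'$ terms of the sample sequence, where $n'$ is an independent Poisson variable with mean $n$. Let $\eta_v$ be $nP(v)$ minus the number of these terms at $v$. The $\eta_v$ are independent and centered, and their variances sum to $n$.

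We build $A$ from the top down. Put exactly one terminal of $G_h$ in $A$. Call a copy of $G_j$ *active* if exactly one of its terminals is in $A$. In an active copy with $j\ge1$, put each middle vertex $v$ in $A$ if and only if $\eta_v>0$. One of the two copies attached to $v$ is then active. The other has both terminals on the same side, and we put its whole interior on that side. The interiors of active copies of $G_0$ are left outside $A$.

There are exactly $4^{h-j}$ active copies of $G_j$. The set $A^K\setminus A$ consists of the interiors of the $4^h$ active paths, so

$$P(A^K)-P(A)=K4^h/M\le K/\sqrt M.\tag{18}$$

Let $Y=\sum_{v\in A^K}\eta_v$, and reveal the variables level by level from the top. Before $\eta_v$ is revealed, we know whether it will contribute $0$, $\eta_v$ or $(\eta_v)_+$. The last case occurs for exactly $4^{h-j+1}$ vertices at level $j\ge1$. So the sum of the conditional means is deterministic, and it is at least

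$$c\sum_{j=1}^h4^{h-j+1}\sqrt{n16^j/M}\ge ch\sqrt n.$$

The remaining martingale has variance at most $n$, because $\operatorname{Var}((\eta_v)_+)\le\operatorname{Var}\eta_v$. By Chebyshev's inequality, with probability at least $1/2$ we have both $Y\ge(ch-2)\sqrt n$ and $|n'-n|\le2\sqrt n$. On this event,

$$P(A^K)-P_n(A^K)\ge(ch-4)/\sqrt n.$$

This exceeds (18) when $n=\lfloor c'Mh^2/K^2\rfloor$, with $c'$ small and $h$ large. The sample is then not $K$-informative. Since $h\asymp\log M$, the theorem follows. ∎

### D.2 Expander clouds

**Theorem 4.** Write $N=N_{ho}(1)$.

1. For $K<2$, there are spaces with $N\le C$ and $N_{re}(K)$ arbitrarily large.
2. For $K<3$, there are spaces with arbitrarily large finite $N$ and $N_{re}(K)\ge cN^2$.
3. For $K<4$, there are spaces with arbitrarily large finite $N$ and $N_{re}(K)\ge cN^{3/2}$.

*Proof.* There is an absolute $\epsilon\in(0,1]$ for which arbitrarily large 3-regular graphs $G$ have the following property: every set $S$ of at most half the vertices has at least $\epsilon|S|$ neighbors outside $S$ (see Hoory et al., 2006). Let $T$ be the number of vertices of $G$.

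Fix integers $1\le k\le s$. Take copies $L_0,\dots,L_k$ of $G$, called *clouds*, each with mass $s$ spread uniformly. For $i\ge1$, join corresponding vertices of $L_0$ and $L_i$ by *matching edges*. Give each cloud an *apex* of mass $1$, adjacent to all its vertices. Then $M=(k+1)(s+1)\le4s^2$.

**Part 1: Held-out size.** Let $(A,D)$ be separated. If $t\ge\epsilon s/10$, then (16) is immediate. Suppose $t<\epsilon s/10$. In each cloud, the smaller of $A$ and $D$ has at most $1/\epsilon$ times the mass of the gap in that cloud. So the larger occupies more than $4/5$ of the cloud. The matching edges force the larger side to be the same in every cloud, say $D$.

It follows that no apex is in $A$, and that $\mu(A)\le t/\epsilon$. Since $A$ contains a cloud vertex, the apex of that cloud is in the gap, so $t\ge1$. This proves (16). For $T\ge5s$, a unit ball centered in $L_1$ has mass at most $2$. Thus $N\asymp M$, uniformly in such $T$.

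**Part 2: Reuse size.** In each case we choose $n$ first and then take $T\ge\max\{4n^2,5s\}$. Call a vertex of $G$ *clean* if neither it nor any neighbor has a sampled copy in any cloud. At most $4n$ vertices are not clean. For $I\subset\{1,\dots,k\}$, let $A$ consist of the copies of clean vertices in $L_I=\bigcup_{i\in I}L_i$. Then $P(A)\ge P(L_I)-1/n$.

Any path from $A$ to a sampled cloud vertex uses at least two edges that are not matching edges. So a sampled vertex is at distance at least $2$ from $A$ if it lies in $L_I$, at least $3$ if it lies in $L_0$, and at least $4$ if it lies in another cloud. Let $E$ be the set of apexes. Since distances are integers, it suffices to treat $K=1,2,3$.

*Case $K=1$.* Take $k=1$, $s=9$ and $I=\{1\}$. Then $P_n(A^1)\le P_n(E)$, which concentrates at $0.1$, while $P(A)\ge0.45-1/n$. For any sufficiently large prescribed $n$, the test fails with probability above $1/2$.

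*Case $K=2$.* Take $k=1$, $I=\{1\}$ and $n=\lfloor s^2/16\rfloor$. Then $P_n(A^2)\le P_n(L_1\cup E)$. The right side has mean at most $P(L_1)+1/s$ and standard deviation $(2+o(1))/s$. By the central limit theorem, the test fails with probability above $0.3$ for large $s$. Here $n\asymp M^2$.

*Case $K=3$.* Take $k=s$ and $I=\{i\ge1:P_n(L_i)<P(L_i)\}$. Put $Y=\sum_{i\ge1}(P(L_i)-P_n(L_i))_+$. Then

$$P(A)-P_n(A^3)\ge Y-P_n(L_0\cup E)-1/n.$$

For $n\ge4k$ we have $\mathbb EY\ge c\sqrt{k/n}$, and $\operatorname{Var}Y\le1/n$ by the Efron–Stein inequality. Also $P(L_0\cup E)\le2/k$. By Chebyshev's inequality, with probability at least $1/2$ the right side is at least $(c\sqrt k-C)/\sqrt n-2/k$. This is positive for $n=\lfloor c'k^3\rfloor$, with $c'$ small and $k$ large. Here $n\asymp M^{3/2}$. ∎

## E Related Works

**Empirical measures in $W_\infty$.** For the uniform measure on a cube, Leighton and Shor (1989) proved the rate $n^{-1/2}\log^{3/4}n$ in dimension two, and Shor and Yukich (1991) proved $(\log n/n)^{1/d}$ for $d\ge3$. García Trillos and Slepčev (2015) extended these bounds to bounded connected Lipschitz domains with densities bounded above and below. Liu et al. (2019) treated unbounded densities on the line. In those settings the specialized bounds have better logarithmic factors than Theorem 2. On the square, for example, the reuse size is of order $H\log^{3/2}H$, and Theorem 3 shows that this is not the worst case. For finite Wasserstein exponents, general metric spaces have been studied through covering numbers (Weed and Bach, 2019; Dedecker et al., 2026). We know of no earlier two-sided estimate for $W_\infty$ on arbitrary compact spaces.

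**Lipschitz classifiers and data reuse.** The bounds of von Luxburg and Bousquet (2004) and Gottlieb et al. (2014) have additive errors that depend on covering numbers or doubling dimension. The reusable holdout of Dwork et al. (2015) restricts how the analyst accesses the data. Inequality (1) has no additive error, and (3) places no restriction on access.

**Cuts and isoperimetry.** In the planar lattice, Ding and Wirth (2023) found the order $\log^{3/4}$ for the largest ratio of Gaussian weight to boundary. For ordinary graphs, the cut hierarchies of Räcke (2002) yield a polylogarithmic bound. Theorem 1 gives a single logarithm and allows links of unbounded size, which our reduction produces in the absence of doubling.

**Borrowed techniques.** Proposition 2 is a relative of the Bernstein width estimates of Bourgain and Gromov (1989). Its proof uses the spreading property of isotropic embeddings from Lee et al. (2014), with a choice of radius and a covering argument in the style of Topping (2008). Steps 4 and 5 of Theorem 2 follow Karger (1999); see Quanrud (2024) for related sampling results for hypergraphs. The graphs in Theorem 3 are weighted versions of the hierarchical lattices of Berker and Ostlund (1979).
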